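# INTERIOR POINT TECHNIQUES FOR SEMI-INFINITE OPTIMIZATION WITHOUT LOWER LEVEL CONVEXITY OR NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein and Still approximate a generalized semi-infinite optimization problem by smooth finite problems that contain central path conditions for the lower level. They prove convergence to Fritz John points when the lower level is convex and satisfies the Slater condition and the reduction ansatz. We construct different central path problems for which all three hypotheses can be dropped.

We assume $C^2$ data and locally bounded index sets, work on a bounded region, and let the parameters follow an explicit schedule. Then the iterates are feasible, and every accumulation point in the region satisfies a Fritz John condition in terms of Clarke subdifferentials, which is stronger than the usual multiplier rule. Under an error bound, no descent direction at such a point is hypertangent to the strictly feasible set. This remains informative under lower level equality constraints, where the multiplier rule is void. For analytic data that are affine in the upper level variable, a suitable schedule gives this conclusion without an assumed error bound. The construction uses a grid whose size is exponential in the lower level dimension.

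**Key words.** generalized semi-infinite optimization, nonconvex lower level, central path, smoothing, Fritz John point, Clarke stationarity

**AMS subject classifications.** 90C34, 90C26, 49J52, 65K05

## 1. Introduction

This article is concerned with generalized semi-infinite optimization problems

$$GSIP:\quad \text{minimize } f(x)\quad\text{subject to } x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_j(x,y)\le 0,\ y\in Y(x),\ j\in J\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_\ell(x,y)\le0,\ \ell\in L\}.$$

Here $J=\{1,\dots,p\}$, $L=\{1,\dots,s\}$, and all functions are of class $C^2$. Maximizing $g_j(x,\cdot)$ over $Y(x)$ is the $j$th lower level problem.

Stein and Still [22] replace each lower level problem by its central path equations, written with a smoothed nonlinear complementarity problem (NCP) function. Their main result [22, Theorem 4.5] states that Fritz John points of the resulting finite problems accumulate at Fritz John points of $GSIP$. It requires convex lower level problems, the Slater condition, and the reduction ansatz at the limit, that is, linear independence, strict complementarity, and second order sufficiency at the lower level maximizers. Nondegeneracy is also imposed on the inactive constraints. In [22, section 6] the degenerate convex case is left open, and it is observed that for nonconvex lower levels the construction is only a relaxation.

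Much of the subsequent work retains convexity. Stein [20] determines when the limits are Karush–Kuhn–Tucker points, and Stein and Winterfeld [24] make the iterates feasible. A local Newton method without strict complementarity is given in [23], a reformulation by Wolfe duality in [8], and a regularized barrier smoothing in [3]. For min-max problems with convex coupled constraints, Cao, Zeng, Zhang, and Zhou [4] obtain enhanced Karush–Kuhn–Tucker limits under a constraint qualification of Polyak–Łojasiewicz type.

For nonconvex lower levels with a fixed index set, stationary limits are obtained by adaptive convexification [9, 21] and by entropic smoothing [1, 14]. For $x$-dependent index sets, the approach of [18] needs lower level regularity, and that of [16] solves nonconvex subproblems globally. Direct search [2] excludes hypertangent descent directions at certain limit points for arbitrary feasible sets. It uses dense sets of directions and an exact membership test, which for $GSIP$ is a global optimization problem.

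We keep the format of [22]: smooth finite problems made of central path equations, of which only Fritz John points are needed. For locally bounded index sets, after the normalization of section 2.1 and with parameters satisfying (4.1), we prove the following (Theorem 4.2 and Proposition 4.3).

- The iterates are feasible, and every accumulation point satisfies a Fritz John condition in terms of Clarke subdifferentials. No convexity, constraint qualification, or nondegeneracy is assumed. The condition implies the multiplier rule, and it is strictly stronger even for linear lower levels with Slater points.
- Under an error bound, no descent direction at an accumulation point is hypertangent to the strictly feasible set. This property depends only on that set and not on its description. The error bound allows lower level equality constraints.
- For analytic data with $-g_j$ and $v_\ell$ convex in $x$, an explicit schedule yields the last conclusion without an assumed error bound.

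We know of no earlier result of this kind for nonconvex lower levels with $x$-dependent index sets. The price is a grid in $\mathbb R^m$, with one convex lower level problem for each constraint and grid point. In the convex case the mesh may tend to zero arbitrarily slowly, and one grid point suffices if only the multiplier rule is wanted. Our finite problems differ from those of [22], and we make no claim about the latter in degenerate cases.

Several ingredients are known. The symmetric treatment of $g_j$ and $v_\ell$ appears in [11, 16], and convexification by quadratic terms in [9, 21]. We also use the Moreau envelope [17] and Carroll's inverse barrier [5]. Inner approximation by keeping a distance from the complement is studied in [7]. The point of our construction is to give each convexified lower level problem its own copy of the upper level variable. The problem stays convex, and the constraint gradients become approximate normals to the complement of the strictly feasible set, whatever the lower level multipliers do.

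Section 2 fixes the assumptions and stationarity concepts. The finite problems are introduced in section 3 and their convergence is analyzed in section 4. Section 5 gives examples, and section 6 discusses limitations.

## 2. Preliminaries

Norms are Euclidean, derivatives are row vectors, and $\partial$ denotes the Clarke subdifferential [6]. MFCQ stands for the Mangasarian–Fromovitz constraint qualification.

### 2.1. The strictly feasible set

The following assumptions hold throughout.

*Assumption 1.* The last lower level constraint is $v_s(x,y)=\|y\|^2-1$.

*Assumption 2.* The Hessians of $f$, $g_j$, and $v_\ell$ are bounded in norm by a constant $\Lambda$.

If $Y$ is locally bounded, these are normalizations on any bounded open set $X\subset\mathbb R^n$. Rescale $y$ so that the sets $Y(x)$, $x\in\operatorname{cl}X$, lie in the open unit ball $B$. Multiply the data by a compactly supported cutoff function that equals one near $\operatorname{cl}X\times\operatorname{cl}B$, and append the ball constraint, which is then never active. Over $X$, this changes neither the feasible set nor the lower level values, solutions, and multipliers, apart from the scaling.

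Convexity of $-g_j$ and $v_\ell$ in $y$, or in $x$, can be preserved. Use a product of nonnegative cutoffs in $x$ and $y$, each equal to one on a large ball. Then add a large multiple of a convex function of the variable in question which vanishes near the region of interest and whose Hessian is bounded, and positive definite on the compact shell where the corresponding cutoff varies.

Let $\varphi_j(x)=\sup_{y\in Y(x)}g_j(x,y)$, with $\sup\emptyset=-\infty$. The strictly feasible set and its complement are

$$M_<=\{x\mid\varphi_j(x)<0,\ j\in J\}\subset M,\qquad C=\mathbb R^n\setminus M_<.$$

The functions $\varphi_j$ may be discontinuous. We therefore also use

$$\sigma_j(x)=\max_{y\in\mathbb R^m}\min\{g_j(x,y),-v_1(x,y),\dots,-v_s(x,y)\},\qquad\sigma=\max_{j\in J}\sigma_j.$$

By Assumption 1 the maximizers exist and are locally bounded, so $\sigma_j$ is locally Lipschitz. We have $M_<=\{\sigma<0\}$, and hence $C$ is closed. Put

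$$h_{j,0}=-g_j,\qquad h_{j,\ell}=v_\ell\quad(\ell\in L),\qquad h_{j,s+1}=0,$$

and

$$e_j(x,y)=\max_{0\le i\le s+1}h_{j,i}(x,y),\qquad e(x)=\min_{j,y}e_j(x,y)=\max\{0,-\sigma(x)\}.$$

Thus $e_j$ is the residual of the system $g_j\ge0$, $v\le0$, and $C=\{e=0\}$.

**THEOREM 2.1** (Gauvin and Dubeau [10]). *Consider the problem $\max_\zeta\{G(x,\zeta)\mid V(x,\zeta)\le0\}$ with $C^1$ data. Let its feasible set be nonempty at $\bar x$ and uniformly bounded near $\bar x$, and let the MFCQ hold at all solutions for $\bar x$. Then the optimal value is Lipschitz near $\bar x$. Its subdifferential at $\bar x$ lies in the convex hull of the vectors $D_x(G-\gamma^\top V)(\bar x,\zeta)$, where $\zeta$ is a solution and $\gamma$ a Kuhn–Tucker multiplier for $\zeta$.*

### 2.2. Stationarity concepts

Let $\mathcal L_j(x,y,\gamma)=\gamma_0g_j(x,y)-\sum_{\ell\in L}\gamma_\ell v_\ell(x,y)$. Denote by $F_j(x)$ the set of pairs $(y,\gamma)$ with

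$$\gamma\ge0,\qquad\sum_{i=0}^s\gamma_i=1,\qquad D_y\mathcal L_j(x,y,\gamma)=0,\qquad h_{j,i}(x,y)\le0,\qquad\gamma_ih_{j,i}(x,y)=0$$

for $0\le i\le s$.

A vector $\xi$ is *hypertangent* to $M_<$ at $\bar x\in\operatorname{cl}M_<$, with constant $c>0$, if

$$x+t\xi'\in M_<\quad\text{whenever}\quad x\in M_<,\ \|x-\bar x\|\le c,\ 0<t\le c,\ \|\xi'-\xi\|\le c.\tag{2.1}$$

For functions $\phi_j$, $j\in J$, that are Lipschitz near $\bar x$, consider the condition

$$0\in\operatorname{conv}\Big(\{Df(\bar x)\}\cup\bigcup_{j:\ \phi_j(\bar x)=0}\partial\phi_j(\bar x)\Big).\tag{2.2}$$

**DEFINITION 2.2.** *A point $\bar x\in\operatorname{cl}M_<$ is called*

(a) *a Fritz John point if zero lies in the convex hull of $Df(\bar x)$ and the vectors $D_x\mathcal L_j(\bar x,y,\gamma)$ with $j\in J$, $(y,\gamma)\in F_j(\bar x)$;*

(b) *a Clarke point if (2.2) holds with $\phi_j=\sigma_j$;*

(c) *geometrically stationary if $Df(\bar x)\xi\ge0$ for every hypertangent vector $\xi$.*

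For $\bar x\in M$, condition (a) is the multiplier rule of Jongen, Rückmann, and Stein [13]. We use its symmetric form (cf. [11]) because $M$ need not be closed. Under the reduction ansatz, linear independence forces $\gamma_0>0$, and (a) becomes the Fritz John condition of [22]. Every local minimizer of $f$ on $\operatorname{cl}M_<$ satisfies (c).

**LEMMA 2.3.** *Let $\phi_j$, $j\in J$, be Lipschitz near $\bar x\in\operatorname{cl}M_<$, let $\phi=\max_j\phi_j$, and let $M_<=\{\phi<0\}$ near $\bar x$. If (2.2) fails, then $\bar x$ is not geometrically stationary. If in addition $\bar x\in C$, there is a constant $K$ with*

$$\operatorname{dist}(u,C)\le K\max\{0,-\phi(u)\}\quad\text{for all }u\text{ near }\bar x.$$

*Proof.* Strict separation gives a vector $\xi$ whose product with every element of the compact convex set in (2.2) is negative. If $\bar x\in M_<$, every vector is hypertangent and we are done.

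Otherwise $\phi(\bar x)=0$, and the active functions $\phi_j$ have negative Clarke directional derivatives along $\xi$. As they are Lipschitz, there is $c>0$ with

$$\phi(x+t\xi')\le\phi(x)-ct\quad\text{for }\|x-\bar x\|\le c,\ 0<t\le c,\ \|\xi'-\xi\|\le c.$$

Hence $\xi$ is a hypertangent descent direction. Let $u$ be near $\bar x$. If $\phi(u)\ge0$, then $u\in C$. If $\phi(u)<0$, take $t=-\phi(u)/c$ and $x=u-t\xi$. Then $\phi(x)\ge0$, so $\operatorname{dist}(u,C)\le t\|\xi\|$. $\square$

**COROLLARY 2.4.** *In Definition 2.2, (c) implies (b), and (b) implies (a).*

*Proof.* The first implication is Lemma 2.3. For the second, let $\sigma_j(\bar x)=0$. Near $\bar x$,

$$\sigma_j(x)=\max_{y,t}\{t\mid t+h_{j,i}(x,y)\le0\ (0\le i\le s),\ t\ge-1\}.$$

The feasible sets are uniformly bounded, and decreasing $t$ verifies the MFCQ at each solution. The solutions and multipliers at $\bar x$ correspond to the elements of $F_j(\bar x)$. Now apply Theorem 2.1. $\square$

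The next lemma adapts a theorem of Rockafellar [6, Theorem 2.4.8]. It shows that (c) is a condition of Karush–Kuhn–Tucker type whenever one hypertangent vector exists.

**LEMMA 2.5.** *If $\bar x$ is geometrically stationary and has a hypertangent vector, then $Df(\bar x)\xi\ge0$ for all $\xi$ in the Clarke tangent cone of $\operatorname{cl}M_<$ at $\bar x$.*

*Proof.* Let $\xi_0$ be hypertangent with constant $c$, let $\xi$ be Clarke tangent, and let $a>0$. For $x\in M_<$ near $\bar x$ and small $t>0$, there is $x'\in M_<$ with $\|x'-x-t\xi\|\le tac/2$. If $\|\zeta\|\le ac/2$, then

$$x+t(\xi+a\xi_0+\zeta)=x'+ta\xi'\quad\text{with}\quad\|\xi'-\xi_0\|\le c,$$

and this point lies in $M_<$. Thus $\xi+a\xi_0$ is hypertangent, and $Df(\bar x)(\xi+a\xi_0)\ge0$. Let $a\to0$. $\square$

### 2.3. NCP functions

For $\tau>0$ let $\psi_\tau(a,b)$ be either of the smooth functions

$$\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\tau^2}\Big),\qquad a+b-\sqrt{a^2+b^2+2\tau^2}.$$

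We need two facts [22, Lemma 2.8]. The zeros of $\psi_\tau$ are the pairs with $a,b>0$ and $ab=\tau^2$. At a zero, $D\psi_\tau(a,b)=(b,a)/(a+b)$.

## 3. The numerical approach

Call weights $\alpha,\rho>0$ *admissible* if all functions

$$h_{j,i}(u,y)+\tfrac\alpha2\|u\|^2+\tfrac\rho2\|y\|^2$$

are convex in $(u,y)$.

**LEMMA 3.1.** *The weights are admissible in each of the following cases:*

(i) *$\alpha\ge\Lambda$ and $\rho\ge\Lambda$;*

(ii) *all $h_{j,i}$ are convex in $y$, and $(\alpha-\Lambda)\rho\ge\Lambda^2$;*

(iii) *all $h_{j,i}$ are convex in $x$, and $(\rho-\Lambda)\alpha\ge\Lambda^2$.*

*Proof.* Case (i) is immediate. In case (ii), the Hessian form of $h_{j,i}$ at a vector $(d_1,d_2)$ is at least $-\Lambda\|d_1\|^2-2\Lambda\|d_1\|\|d_2\|$. Adding $\alpha\|d_1\|^2+\rho\|d_2\|^2$ makes it nonnegative. Case (iii) is symmetric. $\square$

A *parameter set* $\pi$ consists of admissible weights $\alpha,\rho$, positive numbers $\tau,\varepsilon,r$, and a finite set $Z\subset\mathbb R^m$ such that every point of the closed unit ball is within distance $r$ of $Z$. One can take $|Z|=O(r^{-m})$ as $r\to0$. We put

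$$\delta=\rho r^2+(s+3)\tau^2,\qquad\theta=\alpha\varepsilon^2+\delta,\qquad q_z(x,u,y)=\alpha\|u-x\|^2+\rho\|y-z\|^2.$$

For $j\in J$ and $z\in Z$ our lower level problem is the strongly convex problem

$$Q^{j,z}(x):\quad\min_{u\in\mathbb R^n,\ y\in\mathbb R^m}\ e_j(u,y)+q_z(x,u,y).$$

It searches for a point $u$ near $x$ that almost belongs to $C$, with a witness $y$ near $z$. We introduce an epigraph variable $t$ and the inverse barrier function

$$b(x,u,y,t)=t+q_z(x,u,y)+\sum_{i=0}^{s+1}\frac{\tau^4}{t-h_{j,i}(u,y)},\qquad t>e_j(u,y).$$

With $w_i=\tau^2/(t-h_{j,i}(u,y))$, its critical points in $(u,y,t)$ are described by the central path equations

$$\sum_iw_i^2D_xh_{j,i}(u,y)+2\alpha(u-x)^\top=0,\tag{3.1}$$

$$\sum_iw_i^2D_yh_{j,i}(u,y)+2\rho(y-z)^\top=0,\tag{3.2}$$

$$1-\sum_iw_i^2=0,\tag{3.3}$$

$$\psi_\tau\big(w_i,\ t-h_{j,i}(u,y)\big)=0,\qquad0\le i\le s+1.\tag{3.4}$$

The value of $b$ is required to be at least $\theta$:

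$$t+q_z(x,u,y)+\tau^2\sum_iw_i\ \ge\ \theta.\tag{3.5}$$

The finite problem has the variable $x$ and a separate copy of $(u,y,t,w)$ for each pair $(j,z)$:

$$P_\pi:\quad\text{minimize }f(x)\quad\text{subject to (3.1)–(3.5) for all }(j,z)\in J\times Z.$$

**LEMMA 3.2.** *Fix $(j,z)$.*

(i) *For every $x$, the system (3.1)–(3.4) has exactly one solution $(u,y,t,w)$. Its Jacobian with respect to these variables is nonsingular there, so the solution is a $C^1$ function of $x$.*

(ii) *Let $\beta_{j,z}(x)$ be the left-hand side of (3.5) at this solution. Then $D\beta_{j,z}(x)=2\alpha(x-u)^\top$, and $\beta_{j,z}+\alpha\|\cdot\|^2$ is convex.*

(iii) *For all $(\bar u,\bar y)$,*

$$e_j(u,y)+q_z(x,u,y)<\beta_{j,z}(x)\le e_j(\bar u,\bar y)+q_z(x,\bar u,\bar y)+(s+3)\tau^2.\tag{3.6}$$

*Proof.* The functions

$$H_i=h_{j,i}+q_z+\alpha\|x\|^2=\Big(h_{j,i}(u,y)+\tfrac\alpha2\|u\|^2+\rho\|y-z\|^2\Big)+\tfrac\alpha2\|u-2x\|^2$$

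are convex in $(x,u,y)$ and have positive definite Hessians in $(u,y)$. The change of variable $T=t+q_z+\alpha\|x\|^2$ gives

$$b+\alpha\|x\|^2=T+\sum_i\frac{\tau^4}{T-H_i},\tag{3.7}$$

which is a convex function of $(x,u,y,T)$ on a convex domain. For fixed $x$, its Hessian form at a vector $(d,d_T)$, with $d$ the $(u,y)$-component, is

$$\sum_i\frac{\tau^4\,d^\top D^2H_i\,d}{(T-H_i)^2}+\sum_i\frac{2\tau^4(d_T-DH_i\,d)^2}{(T-H_i)^3}.$$

This form is positive definite. All summands of $b$ are nonnegative, so its lower level sets in $(u,y,t)$ are compact subsets of the domain. Therefore $b(x,\cdot)$ has exactly one critical point. It is the global minimizer, and the Hessian there is nonsingular.

By section 2.3, the derivative of (3.4) with respect to $w$ is a positive diagonal matrix. Solving (3.4) for $w$ turns the left-hand sides of (3.1)–(3.3) into the gradient of $b$. Hence the Schur complement of this diagonal block is the Hessian of $b$, which proves (i).

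It follows that $\beta_{j,z}(x)=\min b(x,\cdot)$ and $D\beta_{j,z}=D_xb$. Convexity follows by partial minimization in (3.7). This proves (ii).

The first inequality in (3.6) holds because $t>e_j(u,y)$. For the second, evaluate $b$ at $(\bar u,\bar y)$ with $t=e_j(\bar u,\bar y)+\tau^2$. Each of the $s+2$ barrier terms is then at most $\tau^2$. $\square$

We write $u^{j,z}(x)$ for the $u$-component of the solution. By Lemma 3.2, $P_\pi$ is equivalent to minimizing $f$ over the closed set

$$M_\pi=\{x\mid\beta_{j,z}(x)\ge\theta,\ (j,z)\in J\times Z\}.$$

**DEFINITION 3.3.** *Let $\eta\ge0$. A pair $(j,z)$ is $\eta$-active at $x$ if $\beta_{j,z}(x)\le(1+\eta)\theta$. A point $x\in M_\pi$ is an $\eta$-Fritz John point of $P_\pi$ if the convex hull of the vectors*

$$Df(x)^\top\qquad\text{and}\qquad\frac{u^{j,z}(x)-x}{\varepsilon},\quad(j,z)\ \eta\text{-active at }x,\tag{3.8}$$

*contains a vector of norm at most $\eta$.*

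**LEMMA 3.4.** (i) *Every $x\in M_\pi$ satisfies $\operatorname{dist}(x,C)\ge\varepsilon$. In particular, $M_\pi\subset M_<$.*

(ii) *The $0$-Fritz John points are exactly the $x$-components of the Fritz John points of $P_\pi$.*

*Proof.* (i) Let $\bar u\in C$. There are $j$ and $\bar y$ with $e_j(\bar u,\bar y)=0$, and then $\|\bar y\|\le1$. Choose $z\in Z$ with $\|\bar y-z\|\le r$. By (3.6),

$$\alpha\varepsilon^2+\delta\le\beta_{j,z}(x)\le\alpha\|\bar u-x\|^2+\delta.$$

(ii) At a Fritz John point of $P_\pi$, let $\kappa\ge0$ and $\lambda_{j,z}\ge0$ be the multipliers of $f$ and of (3.5). They do not all vanish, since the equality constraints have independent gradients. Multiply the Fritz John equation by the derivative of the map that sends $x$ to the full vector of variables. The equality constraints drop out, leaving

$$\kappa Df(x)+\sum_{j,z}2\alpha\lambda_{j,z}\big(u^{j,z}(x)-x\big)^\top=0,\tag{3.9}$$

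where only $0$-active pairs occur. Rescaling the multipliers gives Definition 3.3 with $\eta=0$.

Conversely, given (3.9), Lemma 3.2(i) provides multipliers for the equations that annihilate the derivative of the Lagrangian in all variables other than $x$. The derivative in $x$ then vanishes by (3.9). $\square$

**Numerical method.**

*Step 1.* Choose parameter sets $\pi_\nu$ satisfying (4.1) below and tolerances $\eta_\nu\to0$. Set $\nu=1$.

*Step 2.* Compute an $\eta_\nu$-Fritz John point $x^\nu$ of $P_{\pi_\nu}$.

*Step 3.* Increase $\nu$ by one and return to Step 2.

Step 2 may be left to any local solver. It can also be carried out with convex subproblems alone, by a feasible direction iteration in the manner of Zoutendijk [25].

**PROPOSITION 3.5.** *Let $0<\eta\le1$, $\varepsilon\le1/\Lambda$, and $x^0\in M_\pi$, and let $f$ be bounded below on $M$. Starting at $x=x^0$, let $d$ be the shortest vector in the convex hull of (3.8). Stop if $\|d\|\le\eta$. Otherwise replace $x$ by*

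$$x^+=x-\frac{\eta\varepsilon}{3}\frac{d}{\|d\|}$$

*and repeat. All iterates lie in $M_\pi$, and an $\eta$-Fritz John point is reached after at most $4(f(x^0)-\inf_Mf)/(\varepsilon\eta^2)$ steps.*

*Proof.* If a step is taken, every vector in (3.8) has product greater than $\eta$ with $d/\|d\|$. For an $\eta$-active pair, Lemma 3.2(ii) gives

$$\beta_{j,z}(x^+)\ge\beta_{j,z}(x)+\tfrac23\alpha\eta^2\varepsilon^2-\tfrac19\alpha\eta^2\varepsilon^2\ge\theta.$$

By Lemma 3.2(ii) and (iii), $\|D\beta_{j,z}\|\le2\sqrt{\alpha\beta_{j,z}}$, so $\sqrt{\beta_{j,z}}$ is Lipschitz with constant $\sqrt\alpha$. Since $\sqrt\alpha\,\varepsilon\le\sqrt\theta$, the remaining pairs satisfy

$$\sqrt{\beta_{j,z}(x^+)}\ge\sqrt\theta\,\big(\sqrt{1+\eta}-\eta/3\big)\ge\sqrt\theta.$$

Finally, $f(x^+)-f(x)\le-\eta^2\varepsilon/3+\Lambda\eta^2\varepsilon^2/18\le-\eta^2\varepsilon/4$. $\square$

Each step solves $p|Z|$ convex barrier problems and one convex quadratic problem.

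## 4. Convergence results

We consider parameter sets $\pi_\nu$ with

$$\varepsilon_\nu\to0,\qquad\alpha_\nu\varepsilon_\nu\to0,\qquad\frac{\delta_\nu}{\alpha_\nu\varepsilon_\nu^2}\to0.\tag{4.1}$$

Such sequences always exist. Let $\varepsilon=\varepsilon_\nu$ and $a=a_\nu$ be arbitrary positive null sequences. Each row below has admissible weights by Lemma 3.1 and satisfies (4.1), the last quotient being $O(a)$.

| Schedule | Data | $\alpha$ | $\rho$ | $r$ | $\tau$ |
|---|---|---|---|---|---|
| S1 | arbitrary | $\Lambda+a/\varepsilon$ | $\Lambda$ | $a\sqrt\varepsilon$ | $a\sqrt\varepsilon$ |
| S2 | $-g_j,v_\ell$ convex in $y$ | $\Lambda+a/\varepsilon$ | $\Lambda^2\varepsilon/a$ | $a^2$ | $a\sqrt\varepsilon$ |
| S3 | $-g_j,v_\ell$ convex in $x$ | $\exp(-1/\varepsilon)$ | $\Lambda+\Lambda^2/\alpha$ | $a\alpha\varepsilon$ | $a\alpha\varepsilon$ |

Schedule S2 covers the problems of [22]. Its mesh $r$ is independent of $\varepsilon$ and may decrease arbitrarily slowly.

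For a compact neighborhood $U$ of a point $x^*$, let

$$\omega(t)=\sup\{\operatorname{dist}(u,C)\mid u\in U,\ e(u)\le t\},$$

with value zero if there is no such $u$. We say that *condition (E)* holds at $x^*$ if, for some $U$,

$$\omega(2\alpha_\nu\varepsilon_\nu^2)=o(\varepsilon_\nu).\tag{E}$$

By (4.1), a Lipschitz error bound $\omega(t)=O(t)$ implies (E).

**LEMMA 4.1.** *Let (4.1) hold, and let $\eta_\nu\to0$ and $x^\nu\to x^*$. For each $\nu$, let $u^\nu=u^{j,z}(x^\nu)$ for some pair that is $\eta_\nu$-active at $x^\nu$ in $P_{\pi_\nu}$.*

(i) *We have $\|u^\nu-x^\nu\|\le(1+o(1))\varepsilon_\nu$ and $x^*\in C$. Under (E), also $\operatorname{dist}(u^\nu,C)=o(\varepsilon_\nu)$.*

(ii) *If (E) holds, $x^\nu\in M_{\pi_\nu}$, and $\xi$ is hypertangent at $x^*$ with constant $c$, then*

$$\limsup_{\nu\to\infty}\ \xi^\top\frac{u^\nu-x^\nu}{\varepsilon_\nu}\le-c.$$

*Proof.* (i) By (3.6) and (4.1),

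$$e(u^\nu)+\alpha_\nu\|u^\nu-x^\nu\|^2\le(1+\eta_\nu)\theta_\nu=(1+o(1))\alpha_\nu\varepsilon_\nu^2.$$

This gives the first estimate, so $u^\nu\to x^*$. It also gives $e(u^\nu)\le2\alpha_\nu\varepsilon_\nu^2$ for large $\nu$. Hence $e(x^*)=0$, and (E) yields the last assertion.

(ii) Pass to a subsequence that realizes the upper limit and along which $(u^\nu-x^\nu)/\varepsilon_\nu\to d$. Then $\|d\|\le1$. By (i) there are $\bar u^\nu\in C$ with $(\bar u^\nu-x^\nu)/\varepsilon_\nu\to d$. Lemma 3.4(i) now gives $\|d\|=1$.

Put $\xi'=\xi+cd$ and fix $t>0$. For large $\nu$ the point $\bar u^\nu-t\varepsilon_\nu\xi'$ belongs to $C$, since otherwise (2.1) would give $\bar u^\nu\in M_<$. Its distance from $x^\nu$ is therefore at least $\varepsilon_\nu$. In the limit,

$$\|d-t\xi'\|\ge1=\|d\|\qquad\text{for all }t>0.$$

Squaring and letting $t\to0$ gives $d^\top\xi'\le0$, that is, $d^\top\xi\le-c$. $\square$

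We can now state the main result.

**THEOREM 4.2.** *Let Assumptions 1 and 2 hold, and let the parameter sets $\pi_\nu$ satisfy (4.1). Let $x^\nu$ be the $x$-component of a Fritz John point of $P_{\pi_\nu}$ or, more generally, an $\eta_\nu$-Fritz John point with $\eta_\nu\to0$. Then all $x^\nu$ lie in $M_<$, and every accumulation point $x^*$ of $(x^\nu)$ has the following properties.*

(i) *It is a Clarke point, and hence a Fritz John point, of $GSIP$.*

(ii) *If (E) holds at $x^*$, it is geometrically stationary.*

(iii) *If the MFCQ holds at every point of $Y(x^*)$, then $x^*\in M$ and*

$$0\in\operatorname{conv}\Big(\{Df(x^*)\}\cup\bigcup_{j:\ \varphi_j(x^*)=0}\partial\varphi_j(x^*)\Big).$$

*Proof.* Feasibility is Lemma 3.4(i). Passing to a subsequence, assume $x^\nu\to x^*\in\operatorname{cl}M_<$.

If $x^*\in M_<$, Lemma 4.1(i) shows that no pair is $\eta_\nu$-active for large $\nu$. Then $\|Df(x^\nu)\|\le\eta_\nu$, so $Df(x^*)=0$ and all assertions hold. From now on let $x^*\in C$.

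We first prove (ii). Suppose that $\xi$ is hypertangent with constant $c$ and that $Df(x^*)\xi<0$. Put $c'=\frac12\min\{c,-Df(x^*)\xi\}$. Whenever $\eta_\nu$-active pairs exist, select one that maximizes $\xi^\top u^{j,z}(x^\nu)$, and apply Lemma 4.1(ii) to this selection. It follows that, for large $\nu$, every vector in (3.8) has product at most $-c'$ with $\xi$. Every vector in their convex hull then has norm at least $c'/\|\xi\|$, which contradicts $\eta_\nu\to0$.

To prove (i), suppose that $x^*$ is not a Clarke point. By Lemma 2.3 with $\phi_j=\sigma_j$, it is not geometrically stationary, and $\operatorname{dist}(u,C)\le Ke(u)$ near $x^*$. This estimate implies (E), so we have a contradiction to (ii). Corollary 2.4 gives the Fritz John condition.

For (iii), note that $Y(x^*)\ne\emptyset$ because $x^*\in C$. By Theorem 2.1, the functions

$$\tilde\varphi_j(x,t)=\max\{g_j(x,y)\mid v_\ell(x,y)\le t,\ \ell\in L\}$$

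are Lipschitz near $(x^*,0)$, say with constant $K'$. In particular the $\varphi_j$ are Lipschitz near $x^*$, and $x^*\in M$.

For $u$ near $x^*$, choose $j$ and $y$ with $e_j(u,y)=e(u)$. Then $\tilde\varphi_j(u,e(u))\ge-e(u)$, and hence

$$-\max_j\varphi_j(u)\le(1+K')e(u).$$

If the inclusion in (iii) failed, this estimate and Lemma 2.3 with $\phi_j=\varphi_j$ would show that (E) holds and that $x^*$ is not geometrically stationary. This again contradicts (ii). $\square$

Only the $x$-components have to accumulate. Under the convexity and Slater assumptions of [22], part (iii) applies at every accumulation point, with or without the reduction ansatz. We next give conditions for part (ii).

**PROPOSITION 4.3.** *Let (4.1) hold. Then (E) holds at $x^*$ in each of the following cases.*

(i) *For every $j$ and every solution $(x^*,\bar y)$ of the system $g_j\ge0$, $v\le0$, either the active functions are affine near that point, or the system satisfies the MFCQ there in the joint variable $(x,y)$. In the MFCQ, a pair of constraints with $v_\ell=-v_{\ell'}$ may be read as one equation.*

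(ii) *The functions $g_j,v_\ell$ are analytic near $\{x^*\}\times Y(x^*)$, and $\alpha_\nu\le\exp(-1/\varepsilon_\nu)$.*

*Proof.* Near each solution $(x^*,\bar y)$ there is an error bound

$$\operatorname{dist}\big((u,y),\{e_j=0\}\big)\le K\,e_j(u,y)^\vartheta.$$

In case (i) it holds with $\vartheta=1$, by Hoffman [12] or Robinson [19]. In case (ii) it holds with some $\vartheta>0$, by the Łojasiewicz-type bound of Luo and Pang [15].

The solutions with first component $x^*$ form a compact set, which is covered by finitely many of these neighborhoods. Since $e_j(u,y)\le t$ implies $\|y\|^2\le1+t$, compactness shows that their union contains all $(u,y)$ with $u\in U$ and $e_j(u,y)\le t$, once $U$ and $t$ are small. The set $\{e_j=0\}$ projects into $C$. Thus $\omega(t)=O(t^\vartheta)$, where $\vartheta$ is the least of the finitely many exponents, and (E) follows in both cases. $\square$

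Case (ii) applies to schedule S3. The convexity in $x$ needed for S3 can always be arranged on a bounded region. Introduce a lower level variable $y^+\in\mathbb R^n$, substitute it for $x$ in $g_j$ and $v_\ell$, and add the constraints $\pm(y^+-x)\le0$. Then rescale and append a new ball constraint. The new data are affine in $x$, and $M_<$ is unchanged on the region. So geometrically stationary limits are available for all analytic data, although this version needs a grid in dimension $m+n$.

The next result shows that sequences as in Theorem 4.2 exist and reach all strict local minimizers on $\operatorname{cl}M_<$.

**PROPOSITION 4.4.** *Let (4.1) hold.*

(i) *Each point of $M_<$ lies in $M_{\pi_\nu}$ for all large $\nu$. The optimal values of $P_{\pi_\nu}$ converge to $\inf_{M_<}f$.*

(ii) *Each strict local minimizer of $f$ on $\operatorname{cl}M_<$ is a limit of local minimizers of $f$ on $M_{\pi_\nu}$.*

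(iii) *Let $x^*$ minimize $f$ on $\operatorname{cl}M_<$, have a hypertangent vector, and satisfy (E). Then the optimal value of $P_{\pi_\nu}$ is $f(x^*)+O(\varepsilon_\nu)$.*

*Proof.* (i) A violated constraint is $0$-active. If $x\notin M_{\pi_\nu}$ infinitely often, Lemma 4.1(i) for the constant sequence gives $x\in C$. The statement on values follows from this and $M_{\pi_\nu}\subset M_<$.

(ii) Let $x^*$ be the only minimizer of $f$ on $V\cap\operatorname{cl}M_<$, where $V$ is a closed ball around $x^*$. By (i), minimizers $x^\nu$ of $f$ on $V\cap M_{\pi_\nu}$ exist for large $\nu$, and $\limsup f(x^\nu)\le f(x^*)$. Hence $x^\nu\to x^*$, and eventually $x^\nu$ is interior to $V$.

(iii) Let $\xi$ be hypertangent with constant $c$, and put $x^\nu=x^*+(2\varepsilon_\nu/c)\xi$. Approximating $x^*$ by points of $M_<$ in (2.1) gives $\operatorname{dist}(x^\nu,C)\ge2\varepsilon_\nu$ for large $\nu$. If $x^\nu\notin M_{\pi_\nu}$ along a subsequence, Lemma 4.1(i) would give $\operatorname{dist}(x^\nu,C)\le(1+o(1))\varepsilon_\nu$. Thus $x^\nu$ is eventually feasible, and $f(x^\nu)=f(x^*)+O(\varepsilon_\nu)$. $\square$

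Suppose that $x^0\in M_<$ and that $\{x\in M\mid f(x)\le f(x^0)\}$ is bounded. Then, for large $\nu$ and $\eta_\nu>0$, Proposition 3.5 carries out Step 2 from $x^0$, and the resulting sequence has accumulation points. For S1 and S2 we have $\varepsilon_\nu=\tau_\nu^2/a_\nu^2$. Part (iii) therefore gives the rate $O(\tau_\nu^2)$ of [22, Proposition 4.8], up to a factor that may grow arbitrarily slowly.

Theorem 4.2(i) also has a quantitative counterpart for a single finite problem.

**PROPOSITION 4.5.** *Let $0<\mu\le1/3$, and let $\eta$, $\alpha\varepsilon$, and $\delta/(\alpha\varepsilon^2)$ all be at most $\mu$. Let $x$ be an $\eta$-Fritz John point of $P_\pi$, and let $K\ge1$ be a Lipschitz constant of $\sigma$ on the open ball $V$ of radius $2\varepsilon$ around $x$. Then either $\|Df(x)\|\le\mu$, or $-3K\varepsilon\le\sigma(x)<0$ and*

$$\operatorname{dist}\Big(0,\ \operatorname{conv}\Big(\{Df(x)\}\cup\bigcup_{x'\in V}\partial\sigma(x')\Big)\Big)\le30K\sqrt\mu.$$

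*Proof.* If no pair is $\eta$-active, then $\|Df(x)\|\le\mu$. Otherwise take any $\eta$-active pair and put $u=u^{j,z}(x)$ and $d=(u-x)/\varepsilon$. By (3.6),

$$\|d\|^2\le(1+\mu)^2\le1+3\mu\le2,\qquad\sigma(u)\ge-e(u)\ge-2\mu\varepsilon.$$

This gives $\sigma(x)\ge-3K\varepsilon$, while $\sigma(x)<0$ by Lemma 3.4(i).

Suppose the stated distance exceeds $30K\sqrt\mu$. It is at most $K$, so $\sqrt\mu<1/30$. There is a unit vector $\xi$ whose product with every element of the convex hull is at most $-30K\sqrt\mu$. The vector $\xi'=\xi+10\sqrt\mu\,d$ has norm at most $3/2$, and its product with every Clarke subgradient of $\sigma$ on $V$ is at most $-15\sqrt\mu$.

The segment from $u$ to $u-\sqrt\mu\,\varepsilon\xi'$ lies in $V$. The mean value theorem [6, Theorem 2.3.7] gives

$$\sigma(u-\sqrt\mu\,\varepsilon\xi')\ge-2\mu\varepsilon+15\mu\varepsilon>0.$$

This point lies in $C$, so $\|d-\sqrt\mu\,\xi'\|\ge1$ by Lemma 3.4(i). The triangle inequality gives $\|d\|\ge19/20$, and expanding the square gives $d^\top\xi'\le3\sqrt\mu$. Hence

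$$d^\top\xi=d^\top\xi'-10\sqrt\mu\,\|d\|^2\le-6\sqrt\mu.$$

Thus every vector in (3.8) has product less than $-\mu$ with $\xi$, which contradicts $\eta\le\mu$. $\square$

Finally, for convex lower levels the multiplier rule alone can be obtained from problems of fixed size, still without the Slater condition or the reduction ansatz. The argument is the usual passage to the limit in the lower level multipliers (cf. [3, 4]).

**PROPOSITION 4.6.** *Let $-g_j$ and $v_\ell$ be convex in $y$. For $\tau=\tau_\nu\downarrow0$ take*

$$Z=\{0\},\qquad r=1,\qquad\rho=\tau^2,\qquad\alpha=\Lambda+\Lambda^2/\tau^2,\qquad\varepsilon=\sqrt{\tau/\alpha}.$$

*Then every accumulation point $x^*$ of the $x$-components of Fritz John points of $P_{\pi_\nu}$ is a Fritz John point of $GSIP$.*

*Proof.* The weights are admissible by Lemma 3.1(ii), and $x^*\in\operatorname{cl}M_<$ by Lemma 3.4(i). Normalize the multipliers in (3.9) to have sum one. Pass to a subsequence on which they converge, $x^\nu\to x^*$, and the set of active indices is constant.

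For an active $j$ we have $\beta_{j,0}=\theta=\tau+O(\tau^2)$. By (3.6), $u\to x^*$ and $y$ is bounded. By (3.1) and (3.3), $\alpha\|u-x\|$ is bounded, so $q_0=O(\tau^2)$. Equality in (3.5) gives $t=\tau+O(\tau^2)$, and hence $w_{s+1}=\tau^2/t\to0$.

Put $\gamma_i=w_i^2$ for $0\le i\le s$. We have $h_{j,i}(u,y)<t$ and $\gamma_i(t-h_{j,i}(u,y))=\tau^2w_i\to0$. Together with (3.2) and (3.3), this shows that a subsequence of $(y,\gamma)$ converges to an element of $F_j(x^*)$. By (3.1), $2\alpha(u-x)^\top=D_x\mathcal L_j(u,y,\gamma)$. The assertion follows by taking limits in (3.9). $\square$

## 5. Examples

All examples have $n=2$ and $p=1$. The first two are understood after the normalization of section 2.1.

*Problem 1 (the multiplier rule is weaker).* Let $f(x)=x_1/2+x_2$, $g(x,y)=x_1y_1+y_2-x_2$, and

$$Y(x)=\{y\in\mathbb R^2\mid-1\le y_1\le1,\ y_2\le x_1,\ y_2\le-x_1,\ y_2\ge-1-x_1^2\}.$$

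The lower level is linear and has Slater points. Its value is $\varphi(x)=|x_1|-|x_1|-x_2=-x_2$, so $M$ is a half-plane on which $f$ has no stationary point.

Nevertheless, the origin is a Fritz John point. Take $y=(-1/2,0)$, $\gamma_0=1/2$, and the multiplier $1/4$ for each of the constraints $y_2\le\pm x_1$. Then $D_y\mathcal L=0$ and $D_x\mathcal L=-\frac12Df$. Near the origin $\sigma(x)=-x_2/(2+|x_1|)$, so $\partial\sigma(0)=\{(0,-1/2)\}$. The origin is not a Clarke point, and Theorem 4.2(i) excludes it as a limit.

*Problem 2 (equality constraints).* If $v_\ell=-v_{\ell'}$ for two indices, then $\sigma_j\le0$ everywhere. Each boundary point of $M_<$ maximizes some $\sigma_j$, so it is a Clarke point and a Fritz John point for every objective.

For instance, take $Y(x)=\{y\in\mathbb R\mid y\le x_1,\ y\ge x_1\}$ and $g=-x_2$. Then $M_<=\{x_2>0\}$, and Proposition 4.3(i) applies. By Theorem 4.2(ii) and Lemma 2.5, every accumulation point on the boundary satisfies $Df(x^*)=(0,\lambda)$ with $\lambda\ge0$. This is the correct optimality condition for the half-plane.

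*Problem 3 (a limit to the conclusion).* Let $f(x)=x_2$, $g=y-x_2$, and $Y(x)=\{y\in\mathbb R\mid y\le x_1,\ y\le-x_1,\ y^2\le1\}$. Near the origin, $M_<=\{x_2>-|x_1|\}$.

Under (4.1), the lowest point $x^\nu$ of $M_{\pi_\nu}$ on the axis $x_1=0$ exists for large $\nu$ and tends to the origin, by Proposition 4.4(i). It satisfies the Fritz John condition in the variable $x_2$. All functions $\beta_{1,z}$ are even in $x_1$, so it is a $0$-Fritz John point of $P_{\pi_\nu}$.

The origin is geometrically stationary, but it is a re-entrant corner with feasible descent directions. It violates the necessary condition of [22, Theorem 2.5], which asks for a multiplier rule for every lower level multiplier. Thus that condition cannot replace the conclusion of Theorem 4.2.

## 6. Final remarks

The method works on $\operatorname{cl}M_<$ and cannot reach feasible points outside this set. If $0\notin\partial\sigma(x)$ at every zero of $\sigma$, then no such zero is a local minimizer of $\sigma$. Since $M\subset\{\sigma\le0\}$, we then have $\operatorname{cl}M_<=\operatorname{cl}M$; compare [11].

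The grid restricts Theorem 4.2 in practice to lower levels of moderate dimension, and a bound on the second derivatives must be known. For large convex lower levels, Proposition 4.6 avoids the grid but has the weaker conclusion. We have not tested the method numerically. We also do not know whether geometric stationarity can be guaranteed for general data without either an error bound or a grid in the upper level variable.
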